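# On the convergence and precision of successive differential corrections under diffuse sub-Gaussian errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $n$ equations of condition in $k<n$ parameters, of full rank at the solution for exact data, with continuous second derivatives bounded by $L$ in the metric of the normal matrix. The classical bounds for the rate of the iterated least squares (Gauss–Newton) process contain the full size of the residuals. Suppose that the accidental errors are sub-Gaussian of scale $\sigma$ and satisfy a density condition, as independent normal or uniform errors do. We prove that their contribution to the rate is, with high probability, at most of order $L\sigma\sqrt k$, whatever the value of $n$. This holds when $\sigma\sqrt k$ is small enough relative to a ball on which a classical criterion is satisfied for the exact data. The process then converges from every point of that ball, with an a posteriori error estimate. No third derivative is needed.

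For independent normal errors without systematic residual we give an explicit bound, which is asymptotically best possible as $k\to\infty$ and $L\sigma\sqrt k\to0$. An example shows that the density condition cannot be omitted.

## 1.- Introduction.

Let

$$f_i(x)=y_i\qquad(i=1,\dots,n),\qquad x\in\mathbb R^k,\quad n>k,$$

be equations of condition, and put

$$F=(f_i),\quad B=(y_i),\quad \hat B=B-F,\quad S^2=|\hat B|^2,\quad M=DF,\quad N=M^TM .$$

Vectors carry the euclidean norm and matrices the spectral norm. The process of differential corrections for minimizing $S^2$ is

$$x_r=\Phi(x_{r-1}),\qquad \Phi(x)=x+N^{-1}(x)M^T(x)\hat B(x).\tag{1.1}$$

Write $H(x,u)=\sum_i u_iD^2f_i(x)$. ZADUNAISKY and PEREYRA (1965) calculated the derivative of $\Phi$, which at a stationary point $x^*$ of $S^2$ is

$$D\Phi(x^*)=N^{-1}(x^*)\,H(x^*,\hat B(x^*)).\tag{1.2}$$

We denote its spectral radius by $\alpha^*$; this is also its norm in the metric $N(x^*)$. They applied the contraction principle to obtain convergence and an error estimate, and reached the bound

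$$\alpha^*\le\|N^{-1}\|\,\|\Omega\|\sum_{i=1}^n|y_i-f_i|,\tag{1.3}$$

where $\Omega$ measures the second derivatives. Our purpose is to reduce the third factor.

The later deterministic theory retains a factor of this kind. RAMSIN and WEDIN (1977) express the rate as a curvature times $|\hat B|$. DENNIS and SCHNABEL (1983, ch. 10) take as a hypothesis a bound for

$$|(M(x)-M(x^*))^T\hat B(x^*)|\,/\,|x-x^*|.\tag{1.4}$$

FERREIRA, GONÇALVES and OLIVEIRA (2011) give a ball of convergence when $\sqrt2\,\|N^{-1}\|L|\hat B|<1$, where $L$ is a Lipschitz constant of $M$. For independent errors of size $\sigma$ and $n$ large compared with $k$, the length $|\hat B|$ is about $\sigma\sqrt n$.

It is also known that random errors tend to cancel in (1.2). JENNRICH (1969) proved that the process is eventually stable when $k$ is fixed and $n\to\infty$, assuming uniform convergence of averages formed from the derivatives; see also OSBORNE (2007). MEI, BAI and MONTANARI (2018) give finite-sample results for general losses with a Lipschitz Hessian, at the cost of logarithmic factors. These arguments control the Hessian of $S^2$ uniformly on a region. A bound on the second derivatives alone gives no such control independent of $n$ (Example 5.3).

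We shall show that this bound nevertheless suffices. With $N$ normalized to the identity, the results are as follows.

- For sub-Gaussian errors satisfying the density condition (2.5), the accidental part of the rate is with high probability $O(L\sigma\sqrt k)$ instead of $L\sigma\sqrt n$. The process converges on a whole ball, provided a classical criterion holds there for the exact data and the smallness condition (3.1) is met. Nothing in the statement depends on $n$ (Theorem 3.1).
- For independent normal errors, no systematic residual and small $L\sigma\sqrt k$, we obtain an explicit bound. Its leading term for large $k$ is $\sqrt{2k}\,\sigma K$, where $K$ is the intrinsic curvature (Theorem 3.2).
- The order $\sqrt k$ and the constant $\sqrt2$ cannot be improved. For errors $\pm\sigma$ the old order $L\sigma\sqrt n$ can really occur (section 5).

The difficulty is that $x^*$ depends on the errors, and so might fall precisely where they fail to cancel. We prove that such points occupy very little volume, and that diffuse errors are unlikely to place $x^*$ among them.

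## 2.- Some results from analysis and probability.

The letters $c,C$ denote positive absolute constants, and $g$ denotes a standard normal vector.

### 2.1. The equations.

Let $B$ be the sum of a fixed vector of exact data and a random error $\xi$. Suppose that the problem with exact data has a stationary point at which $M$ has rank $k$. The process (1.1) commutes with affine changes of the parameters, so we may normalize:

$$F(0)=0,\qquad N(0)=I,\qquad B=b+\xi,\qquad M(0)^Tb=0.\tag{2.1}$$

The vector $b$ is the systematic residual. We assume throughout that $F$ is of class $C^2$ near $\mathcal D=\{|x|\le R\}$, and that for $x\in\mathcal D$, $u\in\mathbb R^n$,

$$\|H(x,u)\|\le L|u|,\qquad \|H(x,b)\|\le\kappa,\qquad 0<LR<1.\tag{2.2}$$

Since $H(x,u)$ is the derivative of $M(x)^Tu$, points $x,x'\in\mathcal D$ at distance $d$ satisfy

$$\begin{gathered}\|M(x')-M(x)\|\le Ld,\qquad |(M(x')-M(x))^Tb|\le\kappa d,\\ |F(x')-F(x)-M(x)(x'-x)|\le Ld^2/2.\end{gathered}\tag{2.3}$$

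In particular the singular values of $M(x)$ lie between $1-L|x|$ and $1+L|x|$, and $|F(x)|\le2|x|$.

### 2.2. The errors.

Let $\sigma>0$ and $\theta\ge1$. We say that $\xi$ is *of class* $(\sigma,\theta)$ if it has a Borel density $p$ such that, for every $u\in\mathbb R^n$ and every affine subspace $V$ of codimension $k$,

$$\mathbb E\,e^{\langle u,\xi\rangle}\le e^{\sigma^2|u|^2/2},\tag{2.4}$$

$$\int_V e^{\langle u,\xi\rangle}p(\xi)\,d\xi\le\Big(\frac{\theta}{\sigma\sqrt{2\pi}}\Big)^k e^{\sigma^2|u|^2/2}.\tag{2.5}$$

Integrals over $V$ refer to its euclidean measure. The vector $\sigma g$ is of class $(\sigma,1)$. This and other cases are verified in section 4.

### 2.3. Properties.

We use three known results. For the first two see VERSHYNIN (2018, §§7.2, 8.5, 8.6) and LEDOUX (2001); for the third, STEIN (1970, ch. I).

1) *Talagrand's comparison theorem.* For a set $\mathcal T\subset\{|u|\le a\}$ put $\|\xi\|_{\mathcal T}=\sup_{u\in\mathcal T}|\langle u,\xi\rangle|$. Let $\xi$ be centred, with $\mathbb P(|\langle u,\xi\rangle|>t)\le2e^{-t^2/2\sigma^2}$ for all unit vectors $u$ and all $t>0$. Then

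$$\mathbb P\big(\|\xi\|_{\mathcal T}>C\sigma(\mathbb E\|g\|_{\mathcal T}+at)\big)\le2e^{-t^2}.$$

Consequently $(\mathbb E\|\xi\|_{\mathcal T}^r)^{1/r}\le C\sigma(\mathbb E\|g\|_{\mathcal T}+a\sqrt r)$ for $r\ge1$.

2) *Sudakov–Fernique inequality and concentration.* If a map $\psi$ into $\mathbb R^n$ is $\Lambda$-Lipschitz on a subset of a ball of radius $a$ in $\mathbb R^d$, then $\mathbb E\sup\langle\psi,g\rangle\le\Lambda a\sqrt d$. If $f$ is real and $\Lambda$-Lipschitz, then $\mathbb P(f(g)>\mathbb Ef(g)+\Lambda t)\le e^{-t^2/2}$.

3) *Maximal theorem.* Let $\mathcal Mf(x)$ be the supremum of the means of $|f|$ over the balls of $\mathbb R^k$ centred at $x$. Then $\int(\mathcal Mf)^2\le8\cdot5^k\int f^2$.

### 2.4. Lemma.

*Let $V_x=\{\xi:M(x)^T(b+\xi-F(x))=0\}$ be the set of errors which make $x$ stationary. Let $\xi$ have a Borel density $p$, and let $\mathcal E\subset\mathcal D\times\mathbb R^n$ be a Borel set. The probability that some stationary point $x$ has $(x,\xi)\in\mathcal E$ is at most*

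$$\int_{\mathcal D}\int_{V_x}1_{\mathcal E}\,J\,p\;d\xi\,dx,\qquad J=\frac{|\det(N(x)-H(x,b+\xi-F(x)))|}{\sqrt{\det N(x)}}.\tag{2.6}$$

This is a formula of Kac–Rice type. The same change of variables underlies the density of the least squares estimate studied by PÁZMAN (1984).

*Proof.* Choose orthonormal coordinates $\xi=(z,w)\in\mathbb R^k\times\mathbb R^{n-k}$ in which $M(0)$ has blocks $I,0$. Let $M_1,M_2$ be the blocks of $M(x)$. Since $\|M_1-I\|<1$, the condition $\xi\in V_x$ can be solved as $z=\zeta_w(x)$, with $\zeta_w$ of class $C^1$. Implicit differentiation gives $D\zeta_w=M_1^{-T}(N-H)$.

Apply the area formula to $\zeta_w$ for each $w$, and integrate in $w$. The probability is at most

$$\iint 1_{\mathcal E}\,p(\zeta_w(x),w)\,\frac{|\det(N-H)|}{|\det M_1|}\,dx\,dw .$$

For fixed $x$, the space $V_x$ is a graph over $w$ with slope $-M_1^{-T}M_2^T$. Its element of area is therefore $\sqrt{\det N}\,|\det M_1|^{-1}dw$, which gives (2.6). ∎

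### 2.5. Lemma.

*Let $X=\sum g_iA_i$, where the $A_i$ are symmetric $k\times k$ matrices with $\sum_i(v^TA_iv)^2\le|v|^4$ for all $v$. Then for $t\ge0$*

$$\mathbb P(\|X\|>\Gamma_k+t)\le2e^{-t^2/2},\qquad \Gamma_k=\sqrt{2k}\,(1+k^{-1/3}).$$

Property 2 alone would give $2\sqrt k$. To obtain the right constant we regularize the largest eigenvalue, in the spirit of BATSON, SPIELMAN and SRIVASTAVA (2012) and of ALLEN-ZHU, LIAO and ORECCHIA (2015).

*Proof.* Put $a=k^{1/3}$ and $\tau=\sqrt{2k}$. The function $a^2s-1/s$ increases from $-\infty$ to $\infty$ on $s>0$. Hence every symmetric $X$ has a unique representation

$$X=\lambda I+(a^2P-P^{-1})/\tau,\qquad P\text{ positive definite},\quad\operatorname{tr}P=1 .$$

It gives $\lambda_{\max}(X)\le\lambda+a^2/\tau$ and $\operatorname{tr}XP\ge\lambda-k/\tau$, so that

$$\lambda_{\max}(X)\le\operatorname{tr}XP+(k+a^2)/\tau.\tag{2.7}$$

Work in an orthonormal eigenbasis of $P$, with eigenvalues $\nu_j$. Variations satisfy $\dot X=\dot\lambda I+\mathcal K^{-1}\dot P$ and $\operatorname{tr}\dot P=0$, where $\mathcal K$ multiplies the entry $(j,l)$ by

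$$\tau\nu_j\nu_l/(1+a^2\nu_j\nu_l)\in(0,\tau].$$

In the trace inner product we get $\langle\dot X,\dot P\rangle=\langle\mathcal K^{-1}\dot P,\dot P\rangle$. By the Cauchy–Schwarz inequality this is at most $\langle\dot X,\mathcal K\dot X\rangle$. Thus the representation has an invertible derivative, and $P$ is a smooth function of $X$ with bounded derivative. Gaussian integration by parts yields

$$\mathbb E\operatorname{tr}XP=\sum_i\mathbb E\Big\langle A_i,\frac{\partial P}{\partial g_i}\Big\rangle\le\tau\,\mathbb E\sum_{j,l}\frac{w_{jl}\nu_j\nu_l}{1+a^2\nu_j\nu_l},\qquad w_{jl}=\sum_i(A_i)_{jl}^2 .$$

We have $w_{jj}\le1$ and $\nu^2/(1+a^2\nu^2)\le\nu/2a$. The diagonal terms therefore add up to at most $1/2a$.

For the other terms, apply the hypothesis to the unit vector with coordinates $\pm\sqrt{\nu_j}$, and average over all signs. This gives

$$\sum_i\Big(\sum_j\nu_j(A_i)_{jj}\Big)^2+2\sum_{j\ne l}w_{jl}\nu_j\nu_l\le1,$$

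so they add up to at most $1/2$. By (2.7),

$$\mathbb E\lambda_{\max}(X)\le\frac\tau2\Big(1+\frac1a\Big)+\frac{k+a^2}\tau=\Gamma_k .$$

The same holds for $-X$. Both $\lambda_{\max}(\pm X)$ are $1$-Lipschitz in $g$, and Property 2 concludes the proof. ∎

### 2.6. Lemma.

*Let $0<\rho\le R/2$, and let $U=\{|x|\le\rho\}$, of volume $|U|$. For $x\in U$ put*

$$Z(x,u)=\sup_{x'\in\mathcal D,\ x'\ne x}\ \frac{|(M(x')-M(x))^Tu|}{|x'-x|\sqrt{1+|x'-x|/\rho}} .$$

*Then for every real $m\ge2k$*

$$\int_U\mathbb E\,Z(x,g)^{2m}\,dx\le(CL\sqrt m)^{2m}|U|.$$

*Proof.* We follow the usual proof of Morrey's inequality (EVANS and GARIEPY, 1992), keeping the constant independent of $k$. Fix $u$. Put $\Psi(y)=M(y)^Tu$, and let $\varphi(y)=\|H(y,u)\|(1+|y|/\rho)^{-1/2}$ on $\mathcal D$ and $\varphi=0$ elsewhere.

Let $d=|x'-x|$, and let $G$ be the ball of centre $(x+x')/2$ and radius $d/6$. It lies in $\mathcal D$, because $\frac23(R+\rho)\le R$. For $a\in\{x,x'\}$ and $0<t\le1$, the ball $a+t(G-a)$ has radius $td/6$. It lies in $\mathcal D$ and within distance $d$ of $x$, where $1+|y|/\rho\le2(1+d/\rho)$. By Hölder's inequality, the mean of $\|H(\cdot,u)\|$ over it is at most

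$$\sqrt{2(1+d/\rho)}\;(6/t)^{k/m}\,\big(\mathcal M(\varphi^m)(x)\big)^{1/m},$$

and $(6/t)^{k/m}\le\sqrt{6/t}$. For $y\in G$ we have

$$|\Psi(y)-\Psi(a)|\le d\int_0^1\|H(a+t(y-a),u)\|\,dt .$$

Averaging over $G$ and adding the two cases of $a$, we obtain $Z(x,u)\le14\,(\mathcal M(\varphi^m)(x))^{1/m}$. Property 3 then gives

$$\int_UZ(x,u)^{2m}dx\le C^{2m}\int_{\mathcal D}\|H(y,u)\|^{2m}(1+|y|/\rho)^{-m}dy .$$

Now take $u=g$. Lemma 2.5, applied to $H(y,g)/L$, gives $\mathbb E\|H(y,g)\|^{2m}\le(CL\sqrt m)^{2m}$. Finally $m\ge k+1$, so the integral of the weight is at most $|U|\,k\int_0^\infty t^{k-1}(1+t)^{-k-1}dt=|U|$. ∎

## 3.- Convergence of the process in the presence of accidental errors.

For exact data, the classical estimate of one step from $x$ gives the factor $q(L|x|)$, where

$$q(s)=\frac{s}{2(1-s)}+\frac{\kappa}{(1-s)^2}.$$

If the local condition $\|H(0,b)\|<1$ holds, then $q(LR)<1$ on a small enough ball. If $b=0$, we take $\kappa=0$, and $q(LR)<1$ means $R<2/(3L)$. This is the optimal radius for error-free problems with Lipschitz Jacobian (see FERREIRA, GONÇALVES and OLIVEIRA, 2011).

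### 3.1. Theorem.

*There are absolute constants $c,C>0$ with the following property. Assume (2.1), (2.2) and $h=1-q(LR)>0$, and let $\xi$ be of class $(\sigma,\theta)$. Let $0<\delta<1$, and suppose that*

$$\sigma\sqrt m\le c\,h^2R,\qquad\text{where}\quad m=k\log\frac{8\theta}h+\log\frac1\delta .\tag{3.1}$$

*Then, with probability at least $1-\delta$, all of the following hold.*

*i) $S^2$ has exactly one stationary point $x^*$ in $\mathcal D$. It minimizes $S^2$ on $\mathcal D$, and $|x^*|\le C\sigma\sqrt m/h$.*

*ii) $\Phi$ maps $\mathcal D$ into itself, and for every $x\in\mathcal D$*

$$|\Phi(x)-x^*|\le\min\Big\{1-\frac h2,\ \kappa+CL\Big(\frac{\sigma\sqrt m}h+|x-x^*|\Big)\Big\}\,|x-x^*|.\tag{3.2}$$

*Hence the process converges to $x^*$ from every $x_0\in\mathcal D$, and*

$$\alpha^*\le\kappa+CL\sigma\sqrt m/h.\tag{3.3}$$

*iii) For every $x_0\in\mathcal D$ and $r\ge1$,*

$$|x_r-x^*|\le\frac{\alpha_r}{1-\alpha_r}|x_r-x_{r-1}|,\qquad \alpha_r=\min\Big\{1-\frac h2,\ \kappa+\frac{CL}h\big(\sigma\sqrt m+2|x_r-x_{r-1}|\big)\Big\}.$$

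*Proof.* Note that $LR<2/3$, $\kappa<1$, $m\ge2k$ and $e^{-m}\le\delta/8$. The constants $C_0,C_1,C_2$ below do not depend on $c$, which is chosen last.

*Location of the minimum.* The symmetric set $\mathcal T=\{M(x)v:x\in\mathcal D,\ |v|\le1\}$ lies in the ball of radius $2$. The map $(Lx,v)\mapsto M(x)v$ is $\sqrt5$-Lipschitz, so $\mathbb E\|g\|_{\mathcal T}\le C\sqrt k$ by Property 2. Condition (2.4) implies the hypotheses of Property 1. Thus, except with probability $2e^{-m}$,

$$\sup_{x\in\mathcal D}|M(x)^T\xi|\le C_0\sigma\sqrt m.\tag{3.4}$$

Put $\rho=10C_0\sigma\sqrt m/h$. By (3.1),

$$\rho\le10C_0c\,hR,\tag{3.5}$$

and we may assume $\rho\le R/10$. With $s=L|x|$, formula (2.3) gives

$$\langle M(x)x,F(x)\rangle\ge(1-s)(1-\tfrac32s)|x|^2,\qquad |M(x)^Tb|\le\kappa|x| .$$

Moreover $(1-s)(1-\frac32s)-\kappa=(1-s)^2(1-q(s))\ge h/9$. Under (3.4), therefore,

$$\tfrac12\langle x,\nabla S^2(x)\rangle\ge\frac h9|x|^2-C_0\sigma\sqrt m\,|x|>0\qquad(\rho\le|x|\le R).$$

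So any minimum point $x^*$ of $S^2$ on $\mathcal D$ lies in $U=\{|x|\le\rho\}$ and is stationary.

*Cancellation at the stationary points.* We claim that, except with probability $e^{-m}$,

$$Z(x,\xi)\le\lambda:=C_1L\sigma\sqrt m\quad\text{at every stationary point }x\in U.\tag{3.6}$$

Fix $x\in U$, and let $\mu_x$ be the measure $(\sigma\sqrt{2\pi}/\theta)^kp\,d\xi$ on $V_x$. By (2.5) its mass is at most $1$, and $\mu_x(|\langle u,\xi\rangle|>t)\le2e^{-t^2/2\sigma^2}$ for unit vectors $u$. Place the missing mass at the origin and multiply by an independent random sign. The resulting law satisfies the hypotheses of Property 1.

By its definition and (2.3), $Z(x,\cdot)$ has the form $\|\cdot\|_{\mathcal T}$ for a non-random set $\mathcal T$ in the ball of radius $L$. Its moments are unchanged by the two operations above. Hence

$$\int Z(x,\xi)^{2m}d\mu_x\le(C\sigma)^{2m}\big[\mathbb EZ(x,g)^{2m}+(L\sqrt m)^{2m}\big].$$

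Since $|U|\le(2\pi e/k)^{k/2}\rho^k$, we also have

$$\Big(\frac\theta{\sigma\sqrt{2\pi}}\Big)^k|U|\le\Big(\frac{10C_0\theta}h\Big)^k\Big(\frac{em}k\Big)^{k/2}\le C^m .$$

Integrating in $x$ and using Lemma 2.6, we find

$$\int_U\int_{V_x}Z(x,\xi)^{2m}p\,d\xi\,dx\le(CL\sigma\sqrt m)^{2m}.\tag{3.7}$$

Letting $x'\to x$ in the definition of $Z$ shows that $\|H(x,\xi)\|\le Z(x,\xi)$. As $L\rho\le1/10$ and $\kappa<1$, the factor $J$ of (2.6) is at most $(3+2Z)^k$ on $U$. We may assume $\lambda\le1$, because $\lambda\le C_1c$. Where $Z>\lambda$ we then have $J\le5^k(Z/\lambda)^{2m}$.

By Lemma 2.4 and (3.7), the probability that (3.6) fails is at most $5^k(C/C_1)^{2m}$. This is at most $e^{-m}$ for a suitable absolute $C_1$, and the claim is proved.

*The iteration.* Suppose that (3.4) and (3.6) hold, which has probability at least $1-3e^{-m}\ge1-\delta$. We now control the quotient (1.4), and can follow the standard argument. Since $M(x^*)^T\hat B(x^*)=0$,

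$$\Phi(x)-x^*=N^{-1}M^T\big[F(x^*)-F(x)-M\cdot(x^*-x)\big]+N^{-1}\big(M-M(x^*)\big)^T\big(b+\xi-F(x^*)\big),$$

where $M,N$ without argument are taken at $x$. Let $d=|x-x^*|>0$ and $s=L|x|$. By (2.3), (3.6) and $Ld\le s+L\rho$,

$$\begin{aligned}\frac{|\Phi(x)-x^*|}d&\le\frac{Ld}{2(1-s)}+\frac{\kappa+2L\rho+\lambda\sqrt{1+d/\rho}}{(1-s)^2}\\&\le q(s)+20L\rho+C_2hL\sqrt{\rho(\rho+d)} .\end{aligned}$$

We have $\rho+d\le2R$. By (3.5), the last two terms add up to at most $h/2$ when $c$ is small, which gives the first bound in (3.2). The second follows from $q(s)\le\kappa+Cs$ and $s\le L(\rho+d)$.

Taking $c$ so small that $\rho\le hR/4$, we obtain

$$|\Phi(x)|\le\rho+(1-h/2)(R+\rho)\le R .$$

Convergence follows, and (3.3) is obtained by letting $x\to x^*$ in (3.2). Every stationary point in $\mathcal D$ is a fixed point of $\Phi$, and so equals $x^*$. This proves i) and ii).

Finally, the first bound in (3.2) gives $|x_{r-1}-x^*|\le(2/h)|x_r-x_{r-1}|$. Inserting this in (3.2),

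$$|x_r-x^*|\le\alpha_r|x_{r-1}-x^*|\le\alpha_r\big(|x_r-x_{r-1}|+|x_r-x^*|\big),$$

which is iii). ∎

We have not calculated $c$ and $C$. For normal errors, however, the limiting rate admits an explicit bound. Let $Q(x)$ be the orthogonal projection on the orthogonal complement of the range of $M(x)$.

### 3.2. Theorem.

*Assume (2.1) and (2.2), with $b=0$ and $\xi=\sigma g$. Let $t>0$, and suppose that*

$$\rho=3\sigma(\sqrt k+t)\le R,\qquad\gamma=L\rho\le1/5 .$$

*Let*

$$K=\max_{|x|\le\rho,\ v\ne0}\frac{|Q(x)D^2F(x)(v,v)|}{|M(x)v|^2}\le\frac L{(1-\gamma)^2}$$

*be the largest intrinsic curvature, in the sense of BATES and WATTS (1980). Then, with probability at least $1-5e^{-t^2/2}$, the minimum of $S^2$ on $U=\{|x|\le\rho\}$ is attained in the interior, and every stationary point in $U$ satisfies*

$$\alpha^*\le(1+4\sqrt\gamma)\,K\sigma\,\big[\sqrt{2k}\,(1+k^{-1/3})+t\big].\tag{3.8}$$

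*Proof.* The map $F$ is $(1+\gamma)$-Lipschitz on $U$. By Property 2, $\sup_U\langle F,\xi\rangle\le(1+\gamma)\rho^2/3$ except with probability $e^{-t^2/2}$. In that case, for $|x|=\rho$,

$$S^2(x)-S^2(0)\ge\rho^2\big[(1-\gamma/2)^2-\tfrac23(1+\gamma)\big]>0,$$

so the minimum is interior.

At a stationary point $\hat B=Q\hat B$. Thus $\alpha^*=0$ if $K=0$, and we may suppose $K>0$. Fix $x\in U$. On $V_x$ we have $(I-Q)\xi=(I-Q)F(x)$. Hence $p\,d\xi$ on $V_x$ equals

$$(2\pi\sigma^2)^{-k/2}\exp\big(-|(I-Q)F(x)|^2/2\sigma^2\big)\tag{3.9}$$

times a probability measure under which $\hat B=\sigma Qg-QF(x)$. From (2.3),

$$|(I-Q)F(x)|\ge(1-\tfrac32\gamma)|x|,\qquad|QF(x)|\le\gamma\rho/2 .$$

In particular the integral of (3.9) over $U$ is at most $(1-\frac32\gamma)^{-k}$.

The matrix (1.2) is similar to $Y=N^{-1/2}H(x,\hat B)N^{-1/2}$. The matrix $X=K^{-1}N^{-1/2}H(x,Qg)N^{-1/2}$ satisfies the hypothesis of Lemma 2.5, and

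$$\|Y\|\le K\sigma\|X\|+K\gamma\rho/2,\qquad J\le(1+\gamma)^ke^{k\|Y\|}.\tag{3.10}$$

Put $\beta=kK\sigma$ and $u=t+4\sqrt{\gamma k}$. Since $K\le1.6L$ and $\Gamma_k\le2\sqrt{2k}$, we have

$$\beta\le0.54\,\gamma\sqrt k\le\tfrac14\sqrt{\gamma k},\qquad\beta\Gamma_k\le1.6\gamma k,\qquad kK\gamma\rho/2\le0.2\gamma k .$$

As $u\ge2\beta$, integration of the tail in Lemma 2.5 gives

$$\mathbb E\big[e^{\beta\|X\|};\ \|X\|>\Gamma_k+u\big]\le2\Big(1+\frac\beta{u-\beta}\Big)e^{\beta\Gamma_k+\beta u-u^2/2}\le4e^{\beta\Gamma_k+\beta u-u^2/2}.$$

Furthermore $u^2/2-\beta u\ge t^2/2+7\gamma k$, and $(1+\gamma)/(1-\frac32\gamma)\le e^{3\gamma}$. By Lemma 2.4, the probability of a stationary point in $U$ with $\|X\|>\Gamma_k+u$ is at most

$$4\exp\big((3+0.2+1.6-7)\gamma k-t^2/2\big)\le4e^{-t^2/2}.$$

At every other stationary point in $U$, (3.10) gives

$$\alpha^*\le K\sigma\big[\Gamma_k+t+4\sqrt{\gamma k}+\tfrac32\gamma(\sqrt k+t)\big]\le(1+4\sqrt\gamma)K\sigma(\Gamma_k+t).\qquad∎$$

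## 4.- Practical application.

We first verify (2.4) and (2.5) for two families of errors.

*Errors with a normal component.* Let $\xi=\xi'+\sigma_1g$, where $\xi'$ is independent of $g$ and satisfies (2.4) with a constant $\sigma_0\ge0$. The components of $\xi'$ may be dependent or discrete. Then $\xi$ is of class $(\sigma,\sigma/\sigma_1)$, with $\sigma^2=\sigma_0^2+\sigma_1^2$.

Indeed, given $\xi'$, the product of $e^{\langle u,\xi\rangle}$ and the conditional density is $e^{\langle u,\xi'\rangle+\sigma_1^2|u|^2/2}$ times a translate of the density of $\sigma_1g$. The integral of such a translate over $V$ is at most $(\sigma_1\sqrt{2\pi})^{-k}$. It remains to average over $\xi'$.

*Independent errors.* Suppose that the $\xi_i$ are independent, that $\mathbb Ee^{u\xi_i}\le e^{\sigma^2u^2/2}$, and that their densities satisfy

$$p_i(t)\le\Theta e^{-t^2/2\sigma^2},\qquad\Theta=\theta_0/(\sigma\sqrt{2\pi}).$$

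Then $\xi$ is of class $(\sigma,\sqrt e\,\theta_0)$. We use the argument of BALL (1989), applied to marginal densities by LIVSHYTS, PAOURIS and PIVOVAROV (2016). It rests on the geometric Brascamp–Lieb inequality: if unit vectors $v_i$ and weights $c_i>0$ satisfy $\sum c_iv_iv_i^T=I$, then

$$\int\prod\psi_i(\langle v_i,w\rangle)^{c_i}dw\le\prod\Big(\int\psi_i\Big)^{c_i}\qquad(\psi_i\ge0).$$

The functions $\phi_i(t)=p_i(t)e^{u_it-\sigma^2u_i^2/2}$ are bounded by $\Theta$ and have integral at most $1$. Write $V=a+V_0$ with $V_0$ linear, and let $\sqrt{c_i}\,v_i$ be the projection of the $i$-th coordinate vector on $V_0$. Then $\sum c_iv_iv_i^T$ is the identity of $V_0$, and $\sum(1-c_i)=k$. Using $\phi_i\le\Theta^{1-c_i}\phi_i^{c_i}$ and $-c_i\log c_i\le1-c_i$, we get

$$\int_{V_0}\prod\phi_i\big(a_i+\sqrt{c_i}\langle v_i,w\rangle\big)dw\le\Theta^k\prod_{c_i>0}c_i^{-c_i/2}\le\Theta^ke^{k/2}.$$

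This is (2.5). In particular, independent errors uniform on $[-\sigma,\sigma]$ are of class $(\sigma,4)$.

*Size of the constants.* In the original parameters, let $N_0$ be the normal matrix at the solution for exact data. Let $\omega$ bound all the norms $\|D^2f_i\|$ on the region considered. We may then take

$$L=\|N_0^{-1}\|\,\omega\sqrt n,\qquad\kappa=\|N_0^{-1}\|\,\omega\sum|b_i| .$$

Suppose that $\|N_0^{-1}\|=a/n$, that $b=0$, that $\xi=\sigma g$, and that the bound $\omega$ holds up to $R=1/(2L)$. A bound of the form (1.3) then stays of order $a\omega\sigma$ as $n$ grows. Theorem 3.1 applies as soon as

$$n\ge C(a\omega\sigma)^2\big(k+\log(1/\delta)\big),$$

and gives $\alpha^*\le Ca\omega\sigma\sqrt{(k+\log(1/\delta))/n}$.

For a numerical illustration of Theorem 3.2, take $k=6$, $n=10^6$, $L\sigma=0.002$ and $t=4$. Here $L|\hat B|$ is close to $2$, so the criteria based on this product are not met. Formula (3.8) gives $\alpha^*<0.04$ with probability above $0.998$.

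In conclusion, under our hypotheses the third factor of (1.3) separates into two parts. The inadequacy of the functions $f_i$ enters in full, through $\kappa$. The accidental errors enter only through a quantity of order $\sigma\sqrt k$, governed by the number of parameters.

## 5.- Examples.

In all the examples $b=0$.

### 5.1. The order and the constant are best possible.

Let

$$F(x)=\big(x,\tfrac L2xx^T\big),$$

where symmetric matrices carry the trace inner product, and let $\xi=(z,W)=\sigma g$. Then (2.2) holds for any $R<1/L$, $K=L$, and

$$H(x,\hat B)=L\big(W-\tfrac L2xx^T\big),\qquad I\le N(x)\le(1+L^2|x|^2)I .$$

If $\lambda_{\min}(W)<0$, then at any stationary point $x$ the matrix $D\Phi(x)$ has an eigenvalue not exceeding

$$L\lambda_{\min}(W)/(1+L^2|x|^2).$$

The matrix $W$ belongs to the Gaussian orthogonal ensemble, and $\lambda_{\min}(W)/(\sigma\sqrt{2k})\to-1$ in probability as $k\to\infty$ (ANDERSON, GUIONNET and ZEITOUNI, 2010, ch. 2). There are three consequences.

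- If $k\to\infty$, $t=k^{1/4}$ and $L\sigma\sqrt k\to0$, the ratio of the two members of (3.8) tends to $1$ in probability.
- If $L\sigma\sqrt k\ge2$ and $k\to\infty$, then with probability tending to $1$ every stationary point with $L|x|<1$ has $\alpha^*>1$. The order $\sqrt k$ in (3.1) is therefore necessary.
- For any $k$, the same instability occurs when $W_{11}<-2/L$. Since $W_{11}$ is normal with variance $\sigma^2$, the term $\log(1/\delta)$ in (3.1) is also of the right order.

### 5.2. The density condition cannot be omitted.

Fix a smooth radial function $\chi$ on $\mathbb R^k$ with $\|D^2\chi\|\le1$, equal to $c_0|v|^2/2$ for $|v|\le1/2$ and to $0$ for $|v|\ge1$. Since $\chi$ is radial, $c_0\in(0,1]$ can be chosen independent of $k$.

Let $n=k\ell$ with $\ell\ge8$, and take $R=1/(2L)$ and $L\sigma\sqrt k\le1/6$. Let $M_0$ have $k$ unit columns with disjoint supports, each with non-zero entries $a2^{-1},\dots,a2^{-\ell}$; thus $\sqrt3\le a\le2$. For $s\in\{\pm\sigma\}^n$ put

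$$z_s=M_0^Ts,\qquad w_s=s-M_0z_s,\qquad\eta=\sigma2^{-\ell}.$$

The points $z_s$ are distinct, and their coordinates are odd multiples of $a\eta$. Also $|z_s|\le2\sigma\sqrt k$, so $|w_s|^2\ge n\sigma^2/2$. The balls of radius $\eta$ about the $z_s$ are disjoint and avoid the origin. Hence

$$F(x)=M_0x-L\eta^2\sum_s\chi\Big(\frac{x-z_s}\eta\Big)\frac{w_s}{|w_s|}$$

satisfies (2.1) and (2.2).

Suppose that $\xi=s+\zeta$ with $|\zeta|\le\eta/4$. For $|v|\le\eta/2$,

$$S^2(z_s+v)=|M_0^T\zeta-v|^2+\big(\tau+\tfrac12c_0L|v|^2\big)^2+\text{const},\qquad\tau=\frac{\langle\xi,w_s\rangle}{|w_s|}\ge\frac{\sigma\sqrt n}2 .$$

This expression has its minimum at a point with $|v|\le|\zeta|$, and then $z_s+v\in\mathcal D$. At that point $H(z_s+v,\hat B)\le-c_0L\tau I$ and $N\le2I$. So there is a stationary point in $\mathcal D$ with

$$\alpha^*\ge\tfrac14c_0L\sigma\sqrt n.\tag{5.1}$$

Independent symmetric errors $\pm\sigma$ satisfy (2.4), and for them (5.1) holds for every outcome. Theorem 3.1 is thus false without (2.5), and the classical order $L\sigma\sqrt n$ cannot be improved for arbitrary errors.

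Now add to these signs an independent vector $\zeta=\eta g/(8\sqrt n)$, and suppose $2^\ell\ge k$. By section 4 the errors are of class $(\sigma',\theta)$ with $\sigma'\le2\sigma$ and $\log\theta\le C\ell$. By Markov's inequality, (5.1) holds with probability at least $3/4$, and it gives $\alpha^*\ge cL\sigma'\sqrt{k\log\theta}$. For these large values of $\theta$, the dependence on $\theta$ in (3.3) is of the right order.

### 5.3. The map need not be a contraction.

Let $k=1$, and let $a_j$ run over the odd multiples of $\eta>0$ in $[-R,R]$. Take

$$f_0(x)=x,\qquad f_j(x)=L\eta^2\chi\big((x-a_j)/\eta\big),\qquad\xi=\sigma g .$$

Fix $L,R,\sigma,\delta$ so that Theorem 3.1 applies. It then applies for every $\eta$, with the same conclusions. On the other hand,

$$\Phi'(a_j)=c_0L\xi_j,\qquad\tfrac12(S^2)''(a_j)=1-c_0L\xi_j .$$

Prescribe any positive length. As $\eta\to0$, with probability tending to $1$, every subinterval of $\mathcal D$ of that length contains a point $a_j$ with $c_0L\xi_j>2$. On none of these intervals is $\Phi$ a contraction or $S^2$ convex. Nevertheless, with probability at least $1-\delta$, the process converges from every point of $\mathcal D$ and obeys the error estimate iii).

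## BIBLIOGRAPHY

Z. ALLEN-ZHU, Z. LIAO, L. ORECCHIA (2015) - Spectral sparsification and regret minimization beyond matrix multiplicative updates (Proc. 47th ACM Symposium on Theory of Computing).

G. W. ANDERSON, A. GUIONNET, O. ZEITOUNI (2010) - An Introduction to Random Matrices (Cambridge University Press).

K. BALL (1989) - Volumes of sections of cubes and related problems (Lecture Notes in Math. 1376, 251–260).

D. M. BATES, D. G. WATTS (1980) - Relative curvature measures of nonlinearity (J. Roy. Statist. Soc. B 42, 1–25).

J. BATSON, D. A. SPIELMAN, N. SRIVASTAVA (2012) - Twice-Ramanujan sparsifiers (SIAM J. Comput. 41).

J. E. DENNIS, R. B. SCHNABEL (1983) - Numerical Methods for Unconstrained Optimization and Nonlinear Equations (Prentice-Hall).

L. C. EVANS, R. F. GARIEPY (1992) - Measure Theory and Fine Properties of Functions (CRC Press).

O. P. FERREIRA, M. L. N. GONÇALVES, P. R. OLIVEIRA (2011) - Local convergence analysis of the Gauss–Newton method under a majorant condition (J. Complexity 27, 111–125).

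R. I. JENNRICH (1969) - Asymptotic properties of non-linear least squares estimators (Ann. Math. Statist. 40, 633–643).

M. LEDOUX (2001) - The Concentration of Measure Phenomenon (American Mathematical Society).

G. LIVSHYTS, G. PAOURIS, P. PIVOVAROV (2016) - On sharp bounds for marginal densities of product measures (Israel J. Math. 216).

S. MEI, Y. BAI, A. MONTANARI (2018) - The landscape of empirical risk for nonconvex losses (Ann. Statist. 46; arXiv:1607.06534).

M. R. OSBORNE (2007) - Separable least squares, variable projection, and the Gauss–Newton algorithm (Electron. Trans. Numer. Anal. 28, 1–15).

A. PÁZMAN (1984) - Probability distribution of the multivariate nonlinear least squares estimates (Kybernetika 20, 209–230).

H. RAMSIN, P.-Å. WEDIN (1977) - A comparison of some algorithms for the nonlinear least squares problem (BIT 17, 72–90).

E. M. STEIN (1970) - Singular Integrals and Differentiability Properties of Functions (Princeton University Press).

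R. VERSHYNIN (2018) - High-Dimensional Probability (Cambridge University Press).

P. E. ZADUNAISKY, V. PEREYRA (1965) - On the convergence and precision of a process of successive differential corrections (Instituto de Cálculo, Buenos Aires, Publicación Nº 5).
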